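\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{indentfirst}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\vn}{\bm{n}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vr}{\bm{r}}
\newcommand{\vs}{\bm{s}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vz}{\bm{z}}
\newcommand{\one}{\bm{1}}
\newcommand{\ve}[1]{\bm{e}^{(#1)}}

\title{\textbf{No Loss Function Learns at Two Noise Rates:\\ The Exact Trade-off between Robustness and Trainability for Linear Classifiers}}
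\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Loss functions that resist label noise tend to be hard to train, and several losses, including the Fisher--Rao loss, have been proposed as compromises.
We determine the best compromise that any loss, convex or not, can achieve.
A linear classifier with $K$ classes is trained by gradient flow from the origin, on a distribution that is separable with a margin, under uniform label noise whose rate is only known to lie in $[0,\eta]$, with $\eta>0$.
We prove that the infimum of the worst-case classification error, over all regular losses that treat the classes alike, is exactly
$\frac{K-2}{K-1}+\frac{\eta}{(K-1)^2}$,
even with ideal early stopping. This is barely better than guessing when $K\ge3$, whereas the error is zero if the rate is known. In particular, no loss succeeds at two different noise rates. An explicit bounded loss approaches the optimum.
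We also compute the worst-case error of the Fisher--Rao and other common losses. On clean data, this error and the known robustness bound, suitably normalised, add up to one for the Fisher--Rao and $q$-cross entropy losses.

\vspace{1em}

\noindent\textbf{Keywords:} Classification, Fisher--Rao loss, gradient flow, label noise, loss functions, minimax bounds
\end{abstract}

\section{Introduction}\label{sec:intro}

A classifier is usually trained by running a gradient method on the average of a loss function. The loss therefore has two tasks: its minimisers should classify well, and its gradient should lead to them. When some training labels are wrong, an appealing remedy is to change the loss and nothing else, in the hope that one choice will serve whatever the proportion of wrong labels may be.

The first task is well understood. If the sum of the loss over all labels is constant, in which case the loss is called symmetric, then uniform label noise does not move its minimisers~\cite{ghosh2017}. The second task is where such losses disappoint. The mean absolute error is symmetric but trains poorly, and this has motivated many alternatives, e.g., \cite{zhang2018,ma2020,paquin2026}. Miyamoto, Meneghetti and Costa~\cite{miyamoto2022} proposed the squared Fisher--Rao distance to the label. They bounded the effect of noise on its minimisers, observed that common losses are ranked in opposite orders by this bound and by the size of their gradients, and presented their loss as a trade-off between the two. The training dynamics of particular families of robust losses have since been studied in~\cite{ou2023,lin2026}. These works leave open whether the trade-off is a feature of the families considered or a constraint on all losses, and how good a compromise can be.

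The classical negative result is due to Long and Servedio~\cite{long2010}: for every binary convex potential, label noise can make the best linear classifier for that potential as bad as a coin, although the clean data are separable with a margin. This was extended to proper losses in~\cite{mansour2022}, and a related bound for convex surrogates under Massart noise appears in~\cite{diakonikolas2019}. The linear loss is convex and symmetric~\cite{vanrooyen2015}, but it already fails on clean data~\cite{long2022}. The latter paper asks which potentials combine robustness with usefulness for learning, and singles out symmetric and multiclass losses. None of these bounds covers non-convex losses, whose minimisers can be perfect. It has long been known that gradient descent may miss those minimisers for particular losses~\cite{brady1989}, but we know of no bound that applies to all of them.

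In this work, we settle the question for the classifiers that gradient flow actually finds. Let $\Ecal(L,\eta)$ be the worst-case error of a linear classifier trained with the loss $L$ on separable data with noise rate $\eta$. If $\eta$ is known, the corrected cross entropy of~\cite{natarajan2013,patrini2017} has $\Ecal(L,\eta)=0$. Our main result, Theorem~\ref{thm:main}, states that for any two rates $\eta_1<\eta_2$, however close,
\begin{equation}\label{eq:Estar}
\inf_L\ \max\{\Ecal(L,\eta_1),\Ecal(L,\eta_2)\}
=\Ecal^*(\eta_1,\eta_2)\coloneqq\frac{K-2}{K-1}+\frac{\eta_2-\eta_1}{(K-1)(K-1-K\eta_1)} .
\end{equation}
For $K=10$ and rates $0$ and $0.3$, this is $89.3\%$, against $90\%$ for guessing. For $K=2$, a loss that offers any guarantee at rate $\eta$ must have worst-case error at least $\eta$ on clean data. We also compute $\Ecal$ for every loss compared in~\cite{miyamoto2022}, which turns the trade-off observed there into an identity.

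These are worst-case statements about a fixed loss, a linear model, exact gradients and zero initialisation. They are compatible with the success of non-convex losses under well-behaved distributions~\cite{diakonikolas2020} and with the benefits of richer models~\cite{mansour2022}. Nor are they hardness results, since one can train with many candidate noise rates and choose by validation~\cite{natarajan2013}. They show that, in this setting, the design of the loss cannot replace such tuning.

Section~\ref{sec:flow} sets up the problem and reduces it to planar dynamics. Section~\ref{sec:learning} proves~\eqref{eq:Estar}. Section~\ref{sec:common} treats the Fisher--Rao and other common losses, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Gradient Flow of Linear Classifiers}\label{sec:flow}

Let $\Ycal=\{1,\dots,K\}$, with $K\ge2$. We write $\ve{y}$ for the one-hot vectors of $\R^K$, $\one$ for their sum, and $P=I-\one\one^\T/K$. The softmax of a score vector $\vs$ is $\vp$, with $p_j=e^{s_j}/\sum_k e^{s_k}$. Matrices carry the Frobenius norm, and $\partial_j$ denotes the derivative in $s_j$.

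A loss $L\colon\Ycal\times\R^K\to\R$ is \emph{admissible} if
\begin{enumerate}
\item its gradient in $\vs$ exists and is locally Lipschitz;
\item it is bounded below, or its gradient is bounded;
\item $L(y,\vs)$ is unchanged when the same permutation is applied to the label and to the scores.
\end{enumerate}
No convexity, monotonicity or calibration is assumed. The loss is \emph{shift-invariant} if $L(y,\vs+t\one)=L(y,\vs)$ for all $t$, i.e., if it is a function of $y$ and $\vp$.

Under uniform noise of rate $\eta\in[0,1-1/K)$, the label is replaced, with probability $\eta$, by one of the other labels chosen uniformly. The expected loss of an example of true class $y$ is then
\begin{equation}\label{eq:noisy-loss}
L^\eta(y,\vs)=(1-\alpha)L(y,\vs)+\alpha\bar L(\vs),
\qquad \alpha\coloneqq\frac{K\eta}{K-1},\qquad \bar L(\vs)\coloneqq\frac1K\sum_{j=1}^K L(j,\vs).
\end{equation}

Let $\Dcal$ be a distribution of pairs $(\vx,y)$, with $\vx$ in the unit ball of some $\R^m$. It is \emph{separable}, with margin $\gamma>0$, if some $W^*\in\R^{K\times m}$ of norm one satisfies $(W^*\vx)_y\ge(W^*\vx)_j+\gamma$ for all $j\ne y$, almost surely. We train the classifier $\vx\mapsto W\vx$ by gradient flow on the noisy risk:
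\begin{equation}\label{eq:flow}
\dot W_t=-\nabla R^\eta_L(W_t),\qquad W_0=0,\qquad R^\eta_L(W)\coloneqq\Exp_\Dcal[L^\eta(y,W\vx)].
\end{equation}
For an admissible loss, the solution is unique and exists for all $t\ge0$, because either $\|\dot W_t\|$ or $\int_0^t\|\dot W\|^2$ is bounded. Performance is measured on clean labels by
$\err_\Dcal(W)\coloneqq\Pr_\Dcal\big((W\vx)_y\le\max_{j\ne y}(W\vx)_j\big)$.\footnote{Ties count as errors. Our lower bounds use this only when $W_t=0$ and the classes are equiprobable. A guess then has error $1-1/K$, so \eqref{eq:Estar} also holds with random tie-breaking.}
The \emph{worst-case error} of the loss is
\begin{equation*}
\Ecal(L,\eta)\coloneqq\sup_{\Dcal\text{ separable}}\ \inf_{t>0}\ \err_\Dcal(W_t).
\end{equation*}
This grants the learner unlimited data, unlimited time and the best stopping time.

Our hard distributions all have the same form. A \emph{template} is a finite non-zero measure $\mu$ on triples $(\va,\vb,y)\in\R^K\times\R^K\times\Ycal$, with compact support on which $b_y>b_j$ for all $j\ne y$. To sample from the associated distribution $\Dcal_\mu$, draw a triple from the normalised measure and, independently, a uniform permutation $\pi$ with matrix $\Pi$. Then output
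\begin{equation*}
\vx=(\Pi P\va,\ \Pi P\vb)/\rho\in\R^{2K}\quad\text{with label }\pi(y),
\end{equation*}
where $\rho$ is the maximum of $\|(P\va,P\vb)\|$ on the support. The second block of features reveals the label, and the first will serve as a distraction. Define the planar vector field $V=(V_1,V_2)$ of the template by
\begin{equation*}
V(w,v)\coloneqq-\int\Big(\big\langle\nabla L^\eta(y,w\va+v\vb),\va\big\rangle,\ \big\langle\nabla L^\eta(y,w\va+v\vb),\vb\big\rangle\Big)\,\diff\mu .
\end{equation*}

\begin{lemma}\label{lem:plane}
The distribution $\Dcal_\mu$ is separable with margin $\min(b_y-b_j)/(\rho\sqrt K)$, the minimum being over the support and $j\ne y$. For an admissible shift-invariant loss, the flow on $\Dcal_\mu$ is $W_t=\rho\,(w_tP,\ v_tP)$, where $(\dot w,\dot v)=V(w,v)$ up to a constant rescaling of time. Its error is the proportion of $\mu$ on which the $y$-th coordinate of $w_t\va+v_t\vb$ is not the unique largest one. For any admissible $L$, the flow on $\Dcal_\mu$ coincides with that of the shift-invariant loss $L(y,P\vs)$.
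\end{lemma}

\begin{proof}
For the margin, take $W^*=(0,I)/\sqrt K$. Now let $L$ be admissible, and write $W=(W^{(1)},W^{(2)})$ in $K\times K$ blocks. The risk is invariant under the isometries that conjugate both blocks by a permutation matrix. Hence, at any point of the plane spanned by $(P,0)$ and $(0,P)$, both blocks of the gradient commute with all permutations. They also annihilate $\one$, since both blocks of $\vx$ are orthogonal to $\one$. They are therefore multiples of $P$, and the plane is invariant.

On this plane the scores are $\Pi P(w\va+v\vb)$, so $L$ and $L(y,P\vs)$ give the same risk. In the shift-invariant case, this risk is proportional to $\int L^\eta(y,w\va+v\vb)\,\diff\mu$. The claims follow, as $(P,0)$ and $(0,P)$ are orthogonal and have the same norm.
\end{proof}

The next lemma gives a condition under which the informative block never takes over.

\begin{lemma}\label{lem:cone}
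Let $L$ be admissible and shift-invariant. Suppose that, for some $c,\zeta_0>0$, the field of a template satisfies
\begin{equation}\label{eq:cone}
V_1(w,\zeta w)\ge c\,|V_2(w,\zeta w)|\qquad\text{for all } w>0,\ |\zeta|\le\zeta_0 .
\end{equation}
Replace $\vb$ by $\xi\vb$ in the template, with $0<\xi<\sqrt{c\zeta_0}$. Then the scores $w_t\va+v_t\xi\vb$ along the resulting flow always have the form $w(\va+\zeta\vb)$, with $w\ge0$ and $|\zeta|\le\zeta_0$.
\end{lemma}

\begin{proof}
With $v'=\xi v$, the flow reads $(\dot w,\dot v')=(V_1,\xi^2V_2)(w,v')$. By~\eqref{eq:cone} and continuity, this field maps the closed convex cone $\Gamma=\{|v'|\le\zeta_0w\}$ into $\Gamma$. Euler iterates started at the origin thus remain in $\Gamma$, whatever the step sizes, and so does their limit, the flow.
\end{proof}

\section{Learning with an Unknown Noise Rate}\label{sec:learning}

\subsection{Monotone Loss Functions}

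We call a shift-invariant loss \emph{monotone at $\eta$} if raising the score of a wrong class never lowers the expected loss:
\begin{equation*}
\partial_jL^\eta(y,\vs)\ge0\qquad\text{for all }\vs\text{ and all }j\ne y .
\end{equation*}
By shift-invariance the partial derivatives sum to zero, so that, for every $\va$,
\begin{equation}\label{eq:directional}
-\big\langle\nabla L^\eta(y,\vs),\va\big\rangle=\sum_{j\ne y}\partial_jL^\eta(y,\vs)\,(a_y-a_j).
\end{equation}
Taking $\va=W^*\vx$, as in the usual perceptron argument, we see that a loss monotone at $\eta$ satisfies
\begin{equation}\label{eq:perceptron}
\gamma\,\Exp_\Dcal\big|\partial_yL^\eta(y,W\vx)\big|\le\|\nabla R^\eta_L(W)\|
\end{equation}
on every distribution with margin $\gamma$. We first show that, without monotonicity, there is no guarantee at all. The idea of letting a few long feature vectors steer the classifier against many short ones comes from~\cite{long2010}.

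\begin{proposition}\label{prop:nonmonotone}
If an admissible shift-invariant loss is not monotone at $\eta$, then $\Ecal(L,\eta)=1$.
\end{proposition}

\begin{proof}
All triples in this proof have $y=1$, which we omit. Let $F=-L^\eta(1,\cdot)$. By hypothesis, $\partial_jF(\vs_0)>0$ for some $\vs_0$ and $j\ne1$. Fix $\vb=\delta\ve1-\ve j$, with $\delta>0$ so small that the directional derivative $\partial_{\vb}F(\vs_0)$ is negative. The first coordinate of $\vb$ is its unique largest one, so scores $t\vb$ with $t\le0$ are misclassified. Put $f(t)=F(t\vb)$.

If $f'(0)\le0$, take the single atom $(0,\vb)$. Then $\dot v=f'(v)$, so $v_t\le0$ for all $t$ and the error is one. Assume from now on that $f'(0)>0$, and consider two conditions:
\begin{itemize}
\item[(a)] $f'(t_0)<f'(0)$ for some $t_0>0$;
\item[(b)] $\partial_{\vb}F(\vs_1+v_1\vb)<\min\{0,\ \partial_{\vb}F(\vs_1-v_1\vb)\}$ for some $\vs_1$ and some $v_1>0$.
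\end{itemize}

\emph{Case 1: one of the conditions fails.} We claim that $|f'|\le\Lambda$ for some $\Lambda$, and that there are finitely many masses $\mu_i>0$ and numbers $r_i$, and constants $c_0,\zeta_0>0$, such that
\begin{equation}\label{eq:escape}
\sum_i\mu_i\,r_i\,f'\big(w(r_i+\zeta)\big)\ge2c_0\qquad\text{for all }w\ge0,\ |\zeta|\le\zeta_0 .
\end{equation}
If (a) fails, then $f'\ge f'(0)$ on $[0,\infty)$. The loss is then unbounded below, so its gradient is bounded, and the single value $r_1=1$ gives~\eqref{eq:escape}.

If (b) fails, then
\begin{equation}\label{eq:backward}
\partial_{\vb}F(\vs)<0\quad\Longrightarrow\quad\partial_{\vb}F(\vs-t\vb)\le\partial_{\vb}F(\vs)\ \text{ for all }t\ge0 .
\end{equation}
Hence $F(\vs_0-t\vb)\to\infty$. The gradient is again bounded, and so $f(-t)\to\infty$ too. Thus $f'(-t_1)=-c_1<0$ for some $t_1>0$. By~\eqref{eq:backward}, we have $f'\le-c_1$ on $(-\infty,-t_1]$ and, since $f'(0)>0$, also $f'\ge0$ on $[0,\infty)$. Choose $\beta\in(0,1]$ such that $f'\ge f'(0)/2$ on $[0,3\beta t_1]$, and set
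\begin{equation*}
(r_1,\mu_1)=(\beta,1),\qquad(r_2,\mu_2)=\Big(-1,\frac{\beta f'(0)}{4\Lambda}\Big),\qquad\zeta_0=\frac\beta2 .
\end{equation*}
The sum in~\eqref{eq:escape} is at least $\beta f'(0)/4$ for $w\le2t_1$, and at least $\mu_2c_1$ for $w\ge2t_1$. This proves the claim.

Now take atoms $(r_i\vb,\vb)$ of masses $\mu_i$, and an atom $(r\vb,\vb)$ of mass $N$, with $r=-c_0/(N\Lambda)$. Then $V_1(w,\zeta w)\ge c_0$ and $V_2$ is bounded, so Lemma~\ref{lem:cone} applies. If $\zeta_0$ is reduced below $|r|$, the last atom is misclassified at all times. Its proportion tends to one as $N\to\infty$.

\emph{Case 2: both conditions hold.} We shall confine the flow to a pentagon. Let $\mathcal V$ be the closure, under uniform convergence on compact sets, of the set of fields of finitely supported templates. It is a convex cone. It contains $(f'(w),0)$, the limit of the fields of the atoms $(\vb,\vb/N)$. It also contains all constant fields $(\lambda,\lambda')$ with $\lambda\in\R$ and $\lambda'\ge0$: for $\lambda'>0$, the field of the atom $(\lambda\vb/N,\lambda'\vb/N)$ with mass $N$ tends to $f'(0)(\lambda,\lambda')$.

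For $\lambda\in(f'(t_0),f'(0))$, the first time $w>0$ at which $f'(w)=\lambda$ is a decreasing function of $\lambda$. Fix a continuity point $\lambda$ of this function, and let $w_*$ be its value there. Then $f'>\lambda$ on $[0,w_*)$, and $f'(w)<\lambda$ for some $w>w_*$ arbitrarily close to $w_*$.

By (b), there is $\lambda'>0$ with
$\partial_{\vb}F(\vs_1+v_1\vb)<-\lambda'<\partial_{\vb}F(\vs_1-v_1\vb)$.
Let $U\in\mathcal V$ be the sum of $(0,\lambda')$ and the field of the atom $(\vs_1/w_*,\vb)$. Then $U_2(w,v_1)<0<U_2(w,-v_1)$ at $w=w_*$. Choose $0<w_-<w_*<w_+$ so that these inequalities hold on $[w_-,w_+]$ and $f'(w_+)<\lambda$. Consider
\begin{equation*}
\Omega=\big\{(w,v):\ |v|\le v_1w/w_-,\ \ |v|\le v_1,\ \ w\le w_+\big\}
\quad\text{and}\quad
(f'(w)-\lambda,\,0)+\epsilon U\in\mathcal V .
\end{equation*}
This field points strictly into $\Omega$ across the two horizontal edges for every $\epsilon>0$, and across the other three edges when $\epsilon$ is small, endpoints included. The property survives small uniform perturbations, so it is shared by the field of some finitely supported template.

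Add to that template the atom $(-\vb/N^2,\vb/N^3)$ with mass $N$. The field changes by $O(1/N)$ on $\Omega$, so for large $N$ the flow never leaves $\Omega$. The scores of the new atom are $(v/N-w)\vb/N^2$, which are misclassified throughout $\Omega$ once $N>v_1/w_-$. Letting $N\to\infty$ completes the proof.
\end{proof}

\subsection{The Price of Robustness to Label Noise}

It remains to consider losses that are monotone at two rates $\eta_1<\eta_2$. With $\alpha_1,\alpha_2$ as in~\eqref{eq:noisy-loss}, define
\begin{equation*}
\kappa\coloneqq\frac{\alpha_2-\alpha_1}{1-\alpha_1}\in(0,1),
\qquad
\theta\coloneqq\frac{\kappa(K-1)}{K-\kappa}\in\Big[\frac\kappa2,1\Big).
\end{equation*}
A direct computation gives
\begin{equation}\label{eq:kappa}
L^{\eta_2}=(1-\kappa)L^{\eta_1}+\kappa\bar L,
\qquad
1-\Ecal^*(\eta_1,\eta_2)=\frac{K-\kappa}{K(K-1)}=\frac1{K-1+\theta}.
\end{equation}

Fix $\vs$, and regard $M_{yj}\coloneqq\partial_jL^{\eta_1}(y,\vs)\ge0$, for $j\ne y$, as a current from class $y$ to class $j$; set $M_{yy}=0$. The outgoing and incoming currents, the total imbalance, and the currents across cuts are
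\begin{equation*}
O_y=\sum_jM_{yj},\qquad I_j=\sum_yM_{yj},\qquad\Delta=\sum_j(O_j-I_j)_+,\qquad C_k=\sum_{y\le k<j}M_{yj},
\end{equation*}
where $t_+=\max\{t,0\}$ and $C_0=C_K=0$. By~\eqref{eq:directional}, if the labels have weights $\vn$ and the scores move in the direction $\va$, the loss decreases at the rate
\begin{equation*}
Q(\vn,\va)\coloneqq\sum_{y,j}n_yM_{yj}(a_y-a_j).
\end{equation*}
The key fact is that monotonicity at the second rate limits the imbalance of these currents.

\begin{lemma}\label{lem:currents}
Let $L$ be monotone at $\eta_1$ and $\eta_2$. Then, at every $\vs$ and for every $y$,
\begin{equation}\label{eq:currents}
\Delta\le\frac K\kappa\,O_y,\qquad I_K\ge\theta\,O_K,\qquad O_y\le C_{y-1}+C_y+\Delta .
\end{equation}
Moreover, if $n_1\ge\dots\ge n_K\ge0$ and $a_1\ge\dots\ge a_K$, then
\begin{equation}\label{eq:sorted}
Q(\vn,\va)\ge\sum_{k=1}^{K-1}(n_k-n_{k+1})(a_k-a_{k+1})\,C_k-n_1(a_1-a_K)\,\Delta .
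\end{equation}
\end{lemma}

\begin{proof}
As $\bar L$ is also the average of $L^{\eta_1}$ over the labels, we have $K\partial_j\bar L=I_j-O_j$. By~\eqref{eq:kappa}, monotonicity at $\eta_2$ thus reads
\begin{equation}\label{eq:two-rates}
K(1-\kappa)M_{yj}\ge\kappa\,(O_j-I_j)\qquad\text{for all }y\ne j .
\end{equation}
Taking positive parts, summing over $j\ne y$, and using $(O_y-I_y)_+\le O_y$, we get $\kappa\Delta\le(K(1-\kappa)+\kappa)O_y\le KO_y$. Summing~\eqref{eq:two-rates} instead over $y<K$, with $j=K$, we get $(K-\kappa)I_K\ge\kappa(K-1)O_K$. These are the first two inequalities.

Let $\one_k=\ve1+\dots+\ve k$. Since $\sum_j(O_j-I_j)=0$, we have
\begin{equation}\label{eq:cut}
Q(\one,\one_l)=C_l-\sum_{j\le l<y}M_{yj}=\sum_{j\le l}(O_j-I_j)\ge-\Delta .
\end{equation}
For a given $y$, the case $l=y-1$ yields $\sum_{j<y}M_{yj}\le C_{y-1}+\Delta$. Together with $\sum_{j>y}M_{yj}\le C_y$, this gives the third inequality.

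Finally, for $l\ge k$ we have $Q(\one_k,\one_l)=\sum_{y\le k,\ j>l}M_{yj}\ge0$, which equals $C_k$ when $l=k$. For $l<k$, the terms of $Q(\one,\one_l)$ with $y>k$ are non-positive, so $Q(\one_k,\one_l)\ge-\Delta$ by~\eqref{eq:cut}. Write $\vn=\sum_{k\le K}(n_k-n_{k+1})\one_k$, with $n_{K+1}=0$, and $\va=a_K\one+\sum_{l<K}(a_l-a_{l+1})\one_l$. Then~\eqref{eq:sorted} follows by bilinearity.
\end{proof}

The inequality $I_K\ge\theta O_K$ says that lowering the score of class $K$ never increases the loss when the labels have weights $(1,\dots,1,\theta)$. A feature that merely makes one class less likely can therefore keep being rewarded, although it only allows an accuracy of $1/(K-1+\theta)$. The difficulty is that the informative feature moves the scores of different labels apart, and the gradients of a general loss at different points cannot be compared. We overcome this by spreading the examples over nested cubes, so that gradients are only ever compared at the same point.

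\begin{proposition}\label{prop:universal}
Let $0\le\eta_1<\eta_2<1-1/K$ and $0<\varepsilon\le1/2$. There is a separable distribution $\Dcal$ in dimension $2K$, with margin at least an absolute constant times $\varepsilon^3\kappa^5/K^9$, with the following property. For every admissible loss monotone at $\eta_1$ and $\eta_2$, the flow at rate $\eta_1$ satisfies
\begin{equation*}
\err_\Dcal(W_t)\ge\Ecal^*(\eta_1,\eta_2)-4\varepsilon\qquad\text{for all }t\ge0 .
\end{equation*}
\end{proposition}

\begin{proof}
\emph{The template.} Set
\begin{equation*}
\delta=\frac{\varepsilon\theta\kappa}{9K^2},\qquad
\nu=\frac{\varepsilon}{6(K+1)},\qquad
\tau=\frac{\nu\delta\kappa}{K(2K+3)},\qquad
\zeta_0=\frac{\tau\delta}{12K},
\end{equation*}
and
\begin{equation*}
\vn^0=\big(1,\dots,1,(1-\varepsilon)\theta\big),\qquad
\va^0=-\ve K-5\delta\,(1,2,\dots,K),\qquad
u(\va)=\frac{\|\va-\va^0\|_\infty}{\delta}.
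\end{equation*}
Consider the nested cubes $B_y=\{u\le1+(K+1-y)\tau\}$. The part of the template with label $y$ has $\vb=\ve y$, and $\va$ has the Lebesgue density
\begin{equation*}
g_y(\va)=n^0_y\,\big(1-u(\va)\big)_+ +\big((K+1-y)\tau+\nu\,e^{(1)}_y\big)\,\mathbf 1\{\va\in B_y\}.
\end{equation*}
If $u(\vz)\le2$, the coordinates of $\vz+\ve K$ decrease in steps between $\delta$ and $9\delta$. Hence those of $\vz$ decrease in steps of at least $\delta$, and $z_1-z_K\le2$.

\emph{A change of variables.} Fix $w>0$ and $|\zeta|\le\zeta_0$. In the integral for label $y$, substitute $\vz=\va+\zeta\ve y$, and put $n_y=g_y(\vz-\zeta\ve y)$. With the currents evaluated at $\vs=w\vz$, we obtain
\begin{equation}\label{eq:V-z}
V_1(w,\zeta w)=\int\big(Q(\vn,\vz)-\zeta S\big)\,\diff\vz,\qquad
V_2(w,\zeta w)=\int S\,\diff\vz,\qquad S\coloneqq\sum_yn_yO_y\ge0 .
\end{equation}
We shall prove that $Q(\vn,\vz)\ge2\zeta_0S$ at every $\vz$.

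\emph{The weights at a point.} Each $u(\vz-\zeta\ve y)$ differs from $u(\vz)$ by at most $\tau/4$. The labels with $\vz-\zeta\ve y\in B_y$ therefore form an initial segment $\{1,\dots,k\}$. If $k=0$, then $\vn=0$ and there is nothing to prove. Otherwise $u(\vz)\le2$, and we define $\vr$ by
\begin{equation*}
\vn=\big(1-u(\vz)\big)_+\,\vn^0+\nu\,\ve1+\vr .
\end{equation*}
If $k<K$, then $u(\vz)>1+3\tau/4$ and all the terms $(1-u)_+$ vanish. So, whether or not $k=K$, we have $r_y=n_y=0$ for $y>k$, and $|r_y-(K+1-y)\tau|\le\tau/4$ for $y\le k$. In particular, $\vr$ is non-negative and non-increasing, $r_1\le(K+1)\tau$, and $r_y-r_{y+1}\ge\tau/2$ for $y\le\min\{k,K-1\}$.

\emph{The pointwise estimate.} We bound the three contributions using Lemma~\ref{lem:currents}. Splitting $\vz$ into $-\ve K$ and $\vz+\ve K$, and applying~\eqref{eq:sorted} to the latter, we get
\begin{equation*}
Q(\vn^0,\vz)\ge I_K-(1-\varepsilon)\theta\,O_K-9K\delta\,\Delta\ge\Big(\varepsilon\theta-\frac{9K^2\delta}\kappa\Big)O_K=0 .
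\end{equation*}
The other two satisfy
\begin{equation*}
\nu\,Q(\ve1,\vz)\ge\nu\delta\,O_1\ge(2K+3)\tau\Delta,
\qquad
Q(\vr,\vz)\ge\frac{\tau\delta}2\sum_{l\le k}C_l-2(K+1)\tau\Delta .
\end{equation*}
Adding them gives $Q(\vn,\vz)\ge\frac{\tau\delta}2\big(\Delta+\sum_{l\le k}C_l\big)$. On the other hand, $n_y\le3$, so the last inequality in~\eqref{eq:currents} gives $S\le3K\big(\Delta+\sum_{l\le k}C_l\big)$. Hence $Q(\vn,\vz)\ge2\zeta_0S$. By~\eqref{eq:V-z}, condition~\eqref{eq:cone} holds with $c=\zeta_0$.

\emph{The error.} Apply Lemma~\ref{lem:cone} with $\xi=\zeta_0/2$. At all times the scores are $w\vz$, with $w\ge0$ and $u(\vz)\le2$, so only triples with $y=1$ can be classified correctly. Measure volumes in units of that of $\{u\le1\}$. Then $\int(1-u)_+=\int_0^1t^K\,\diff t=1/(K+1)$, and $B_1$ has volume $(1+K\tau)^K\le3$. As $K\tau\le\nu$,
\begin{equation*}
\int g_1\le\frac1{K+1}+6\nu=\frac{1+\varepsilon}{K+1},
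\qquad
\sum_y\int g_y\ge\frac{(1-\varepsilon)(K-1+\theta)}{K+1}.
\end{equation*}
The accuracy is thus at most $(1+4\varepsilon)/(K-1+\theta)$, and~\eqref{eq:kappa} gives the bound on the error. Finally, $\rho\le3$, so the margin is at least $\zeta_0/(6\sqrt K)$. This has the stated size because $\theta\ge\kappa/2$.
\end{proof}

Note that this distribution does not depend on the loss, and that the proof places every negative gradient in one convex cone. The bound therefore holds for every method whose iterates are non-negative combinations of previously computed negative gradients. This includes gradient descent with arbitrary step sizes or heavy-ball momentum, even if a different loss from this class is used at each step.

\subsection{An Optimal Loss and Its Learning Speed}

We now construct a matching loss. Let $u_j=p_j/\max_kp_k$, and let $N(t)$ be the number of classes with $u_j\ge t$. For $\kappa\in[0,1]$, define
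\begin{equation*}
\Phi^\kappa_y(\vs)\coloneqq\int_0^{u_y}c_{N(t)}\,\diff t,
\qquad\text{where}\quad c_k=\frac1k\ \ (k<K),\qquad c_K=\frac{K-\kappa}{K(K-1)} .
\end{equation*}
Note that $1=c_1\ge\dots\ge c_K\ge1/K$, and hence $c_Ku_y\le\Phi^\kappa_y\le u_y$. For $\kappa=1$, each level $t$ is shared equally among the classes that reach it. This is the Littlechild--Owen formula for the Shapley value of the airport game~\cite{littlechild1973}. Smaller values of $\kappa$ add a reward for remaining undecided:
\begin{equation}\label{eq:shapley}
\sum_y\Phi^1_y=1,\qquad\Phi^\kappa_y=\Phi^1_y+\frac{1-\kappa}{K(K-1)}\min_ju_j .
\end{equation}

These functions are Lipschitz, and we smooth them as follows. Given $0<\varepsilon\le1/2$, let $\vz$ have independent coordinates with a common smooth density supported in $[-\varepsilon/2,\varepsilon/2]$, and put $\tilde\Phi^\kappa_y(\vs)=\Exp[\Phi^\kappa_y(\vs+\vz)]$. For a maximal noise rate $\eta_2$, we define
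\begin{equation}\label{eq:optimal-loss}
L_*(y,\vs)\coloneqq1-\tilde\Phi^{\alpha_2}_y(\vs).
\end{equation}
This loss is admissible and shift-invariant, takes values in $[0,1]$, and has bounded derivatives of all orders.

\begin{proposition}\label{prop:upper}
For every $\eta\in[0,\eta_2]$ and every distribution with margin $\gamma$, the flow of $L_*$ at rate $\eta$ satisfies
\begin{equation*}
\frac1T\int_0^T\err_\Dcal(W_t)\,\diff t\le\Ecal^*(\eta,\eta_2)+\varepsilon+\frac{6K}{\gamma\sqrt{(1-\alpha)T}}
\qquad\text{for all }T>0,
\end{equation*}
and $\limsup_{t\to\infty}\err_\Dcal(W_t)\le\Ecal^*(\eta,\eta_2)+\varepsilon$.
\end{proposition}

\begin{proof}
Define $\kappa$ by $1-\kappa=(1-\alpha_2)/(1-\alpha)$, and omit it from the notation. By~\eqref{eq:noisy-loss} and~\eqref{eq:shapley},
\begin{equation*}
L_*^\eta(y,\vs)=1-\frac\alpha K-(1-\alpha)\,\tilde\Phi_y(\vs).
\end{equation*}
In the region $s_1>\dots>s_K$, we have $u_j=e^{s_j-s_1}$ and
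\begin{equation*}
\Phi_y=c_yu_y-\sum_{k>y}(c_{k-1}-c_k)\,u_k .
\end{equation*}
Thus $\partial_j\Phi_y\le0$ for $j>y$, and $\partial_j\Phi_y=0$ for $1<j<y$. For $y>1$, we also have $\partial_1\Phi_y=-\Phi_y\le0$ and $\partial_y\Phi_y=c_yu_y\ge u_y/K$. By symmetry, $\partial_j\Phi_y\le0$ almost everywhere for $j\ne y$. Hence $\partial_y\Phi_y\ge0$ almost everywhere, and $L_*$ is monotone at $\eta$.

Suppose that $\vs$ misclassifies $y$. With probability at least $1/2$, the $y$-th coordinate of $\vs+\vz$ is then not the largest. As the perturbation changes $u_y$ by a factor between $e^{-\varepsilon}$ and $e^\varepsilon$, we have $\partial_y\tilde\Phi_y\ge e^{-\varepsilon}u_y/(2K)$ and $\tilde\Phi_y\le e^\varepsilon u_y$. Hence $\tilde\Phi_y\le6K\partial_y\tilde\Phi_y$ at misclassified points. Elsewhere we use $\tilde\Phi_y\le1$. With $J(W)=\Exp_\Dcal[\tilde\Phi_y(W\vx)]$, inequality~\eqref{eq:perceptron} then gives
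\begin{equation*}
J(W)\le1-\err_\Dcal(W)+\frac{6K}\gamma\|\nabla J(W)\| .
\end{equation*}
Along the flow, $\frac{\diff}{\diff t}J(W_t)=(1-\alpha)\|\nabla J(W_t)\|^2$. So $J(W_t)\ge J(0)\ge c_Ke^{-\varepsilon}\ge c_K-\varepsilon$, where $c_K=1-\Ecal^*(\eta,\eta_2)$ by~\eqref{eq:kappa}. Consequently,
\begin{equation*}
\err_\Dcal(W_t)\le\Ecal^*(\eta,\eta_2)+\varepsilon+\frac{6K}\gamma\|\nabla J(W_t)\|,
\qquad
\int_0^\infty\|\nabla J(W_t)\|^2\,\diff t\le\frac1{1-\alpha}.
\end{equation*}
The first claim follows from the Cauchy--Schwarz inequality. The second follows because $\|\nabla J(W_t)\|^2$ is integrable and Lipschitz in $t$, and so tends to zero.
\end{proof}

For $K=2$, the value $\Ecal^*(\eta,\eta_2)$ corresponds to an error $\eta_2$ on the noisy labels. That guarantee is already achieved by algorithms for Massart noise~\cite{diakonikolas2019,chandrasekaran2024}, so in the binary case our contribution is the matching lower bound.

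\subsection{The Exact Trade-off}

\begin{theorem}\label{thm:main}
Let $K\ge2$ and $0\le\eta_1<\eta_2<1-1/K$. Every admissible loss satisfies
\begin{equation}\label{eq:dichotomy}
\Ecal(L,\eta_2)=1\qquad\text{or}\qquad\Ecal(L,\eta_1)\ge\Ecal^*(\eta_1,\eta_2).
\end{equation}
Moreover, with infima over all admissible losses,
\begin{equation*}
\inf_L\max_{\eta\in\{\eta_1,\eta_2\}}\Ecal(L,\eta)
=\inf_L\sup_{\eta\in[\eta_1,\eta_2]}\Ecal(L,\eta)
=\frac{K-2}{K-1}+\frac{\eta_2-\eta_1}{(K-1)(K-1-K\eta_1)} .
\end{equation*}
\end{theorem}

\begin{proof}
Propositions~\ref{prop:nonmonotone} and~\ref{prop:universal} only use distributions given by templates. By the last claim of Lemma~\ref{lem:plane}, we may thus assume that $L$ is shift-invariant. If it is not monotone at one of the two rates, its worst-case error at that rate is one. Otherwise, Proposition~\ref{prop:universal} applies for every $\varepsilon$. This proves~\eqref{eq:dichotomy}, and with it the lower bound on both infima. The upper bound follows from Proposition~\ref{prop:upper} as $\varepsilon\to0$, since $\Ecal^*(\eta,\eta_2)$ decreases in $\eta$.
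\end{proof}

By Proposition~\ref{prop:upper}, the value is the same if the best stopping time is replaced by the upper limit as $t\to\infty$. We point out two further consequences.

First, each loss has $\Ecal(L,\eta)\le(K-2)/(K-1)$ for at most one rate $\eta$. One rate is always attainable. Indeed, let $L_\CE=-\log p_y$. The corrected loss $L=(L_\CE-\alpha\bar L_\CE)/(1-\alpha)$ of~\cite{natarajan2013,patrini2017} is admissible and has $L^\eta=L_\CE$, so $\Ecal(L,\eta)=0$ by Proposition~\ref{prop:clean} below. For $K\ge3$, the optimal error therefore jumps from zero to more than one half as soon as the rate is uncertain.

Second, if $L$ is symmetric, then $\bar L$ is constant, and noise only rescales time in~\eqref{eq:flow}. Taking $\eta_1=0$ and $\eta_2\to1-1/K$ in~\eqref{eq:dichotomy}, we find that \emph{every} admissible symmetric loss has $\Ecal(L,\eta)\ge1-1/K$ at every rate, including $\eta=0$.

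\section{Results for the Fisher--Rao and Other Common Losses}\label{sec:common}

Most losses compared in~\cite{miyamoto2022} have the form $L(y,\vs)=h(p_y)$. The Fisher--Rao loss has $h(p)=(\arccos\sqrt p)^2$. The $q$-cross entropy~\cite{zhang2018} has $h(p)=(1-p^{1-q})/(1-q)$; it includes the mean absolute error (MAE, $q=0$), the Hellinger loss ($q=1/2$) and, as $q\to1$, the cross entropy (CE). The remaining one is the mean squared error (MSE), $\|\vp-\ve y\|_2^2$.

\subsection{Clean Data}

We write $\asymp$ when the ratio of two quantities stays between positive constants.

\begin{proposition}\label{prop:clean}
Let $L(y,\vs)=h(p_y)$, where $h$ is $C^2$ on $(0,1)$, with $h'<0$, $h(1^-)=0$ and $h(0)\coloneqq h(0^+)\in(0,\infty]$. Then
\begin{equation*}
\Ecal(L,0)\le\frac{h(1/K)}{h(0)} .
\end{equation*}
Equality holds if $h(0)=\infty$. It also holds if $h(p)\asymp1-p$ as $p\to1$ and $h(0)-h(p)\asymp p^\beta$ as $p\to0$, for some $\beta>0$.
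\end{proposition}

\begin{proof}
The loss is monotone at $0$, and $|\partial_yL|=|h'(p_y)|\,p_y(1-p_y)$. Since the risk is bounded below, its gradient tends to zero along a sequence of times. Along this sequence, \eqref{eq:perceptron} gives $\Pr(\delta\le p_y\le1/2)\to0$ for each $\delta\in(0,1/2)$. The risk never exceeds its initial value $h(1/K)$, so $\Pr(p_y<\delta)\le h(1/K)/h(\delta)$. Misclassified points have $p_y\le1/2$, and letting $\delta\to0$ proves the inequality. It is trivially an equality if $h(0)=\infty$.

Under the remaining hypothesis, let
\begin{equation*}
\varphi(z)=L(1,z\ve1)=h\Big(\frac{e^z}{e^z+K-1}\Big),
\qquad
\lambda_0=\frac{h(1/K)}{h(0)-h(1/K)} .
\end{equation*}
Define an increasing bijection $\psi$ of $(0,\infty)$ by $\varphi(\psi(z))=\lambda_0\big(h(0)-\varphi(-z)\big)$. The ratio $\psi(z)/z$ tends to $\lambda_0$ as $z\to0$. It tends to $\beta$ as $z\to\infty$, because $e^{-\psi(z)}\asymp e^{-\beta z}$. Hence $z/N\le\psi(z)\le Nz$ for some $N\ge1$, and
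\begin{equation}\label{eq:coupling}
\varphi(z_1/N)-\varphi(Nz_2)\ge\lambda_0\big(\varphi(-z_2)-\varphi(-z_1)\big)\qquad\text{for }0<z_1<z_2 .
\end{equation}

Fix $\lambda\in(0,\lambda_0)$ and $\delta\in(0,1)$. Take the template of triples $(r\ve1,\ve1,1)$ in which $r$ has density $1/r$ on $[\delta/(2N),2N]$ and density $\lambda/|r|$ on $[-1,-\delta]$. For $w>0$ and $|\zeta|\le\zeta_0\coloneqq\delta/(4N)$, let $H_+$ and $H_-$ be the Lebesgue integrals of $-\varphi'(w(r+\zeta))$ over these two intervals, respectively. With $z_1=3\delta w/4$ and $z_2=5w/4$, we have
\begin{equation*}
wH_+\ge\varphi(z_1/N)-\varphi(Nz_2),\qquad wH_-\le\varphi(-z_2)-\varphi(-z_1).
\end{equation*}
So $H_+\ge\lambda_0H_-$ by~\eqref{eq:coupling}, and therefore
\begin{equation*}
V_1(w,\zeta w)=H_+-\lambda H_-\ge\Big(1-\frac\lambda{\lambda_0}\Big)H_+,
\qquad
0\le V_2(w,\zeta w)\le\frac{2N}\delta(H_++\lambda H_-)\le\frac{4N}\delta H_+ .
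\end{equation*}
Lemma~\ref{lem:cone} applies, and all triples with $r<0$ are misclassified at all times. Their proportion is
\begin{equation*}
\frac{\lambda\log(1/\delta)}{\lambda\log(1/\delta)+\log(4N^2/\delta)},
\end{equation*}
which tends to $\lambda_0/(1+\lambda_0)=h(1/K)/h(0)$ as $\delta\to0$ and $\lambda\to\lambda_0$.
\end{proof}

Equality holds for the Fisher--Rao loss, with $\beta=1/2$, and for the $q$-cross entropy with $0\le q<1$, with $\beta=1-q$. For these losses, the noisy risk of a clean minimiser exceeds the minimal noisy risk by at most
\begin{equation*}
A(K,\eta)=\eta\Big(h(0)-\frac K{K-1}\,h(1/K)\Big),
\end{equation*}
see~\cite[Table~1]{miyamoto2022} and~\cite{zhang2018}. For $\eta>0$, Proposition~\ref{prop:clean} can thus be rewritten as
\begin{equation}\label{eq:identity}
\frac{A(K,\eta)}{\eta\,h(0)}+\frac{\Ecal(L,0)}{1-1/K}=1 .
\end{equation}
Whatever is gained in the normalised robustness bound is lost, in the same amount, in clean error relative to guessing. In particular, the decay of $A(K,\eta)$ for large $K$, noted in~\cite{miyamoto2022}, is equivalent to the worst-case clean error approaching that of a guess.

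\subsection{Noisy Data}

The MAE loss is symmetric, so its worst-case error is $1-1/K$ at every rate. The other losses have no guarantee under noise, and this does not depend on starting exactly at the origin.

\begin{proposition}\label{prop:noisy}
Let $0<\eta<1-1/K$, and let $L$ be the Fisher--Rao, CE or MSE loss, or the $q$-cross entropy with $0<q<1$. Then $\Ecal(L,\eta)=1$. Moreover, for each $\varepsilon\in(0,1)$ there are a separable distribution and a neighbourhood of $W=0$ from which the flow has error at least $1-\varepsilon$ at all large times.
\end{proposition}

\begin{proof}
In each case, $L^\eta(1,\cdot)$ is a strictly convex function of $\vp$ whose minimiser is interior to the simplex. For the MSE loss, the minimiser is the distribution of the noisy label. For the others, $h$ is strictly convex and $h'(0^+)=-\infty$; for the Fisher--Rao loss this follows from $h'(\cos^2\vartheta)=-2\vartheta/\sin2\vartheta$. Modulo $\one$, the function $L^\eta(1,\cdot)$ thus has a single critical point, which is a strict minimum. By symmetry it is $z_*\ve1$, and $z_*>0$ because the loss decreases in the direction $\ve1$ at the origin. The loss increases along this ray beyond $z_*$, so it is not monotone at $\eta$, and Proposition~\ref{prop:nonmonotone} applies.

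For the second claim, give label $1$ to the points $(1,0)$, $(0,1)$ and $\beta(1,-2)$, with probabilities $\varepsilon/2$, $\varepsilon/2$ and $1-\varepsilon$. For small $\beta>0$ this distribution is separable, by a matrix whose only non-zero row is the first, proportional to $(3,1)$. We take the columns of $W$ modulo $\one$. At $\beta=0$ they evolve independently, and the flow from the origin converges to the strict minimiser $(z_*\ve1,z_*\ve1)$. Choose a closed ball around this minimiser on which $(1,-2)$ is misclassified. At some finite time, the flow is inside the ball, with risk smaller than the minimum on its boundary. By continuity, the same is true for small $\beta$ and small $W_0$. As the risk cannot increase, the flow then stays in the ball.
\end{proof}

Table~\ref{tab:errors} collects the results. The clean entry for the MSE loss follows from Proposition~\ref{prop:nonmonotone}: for $j\ne y$, its derivative $2p_j(p_j+p_y-\|\vp\|_2^2)$ in $s_j$ is negative when a third class has probability close to one.

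\begin{table}[ht]
\centering
\caption{Exact worst-case error of gradient flow for common loss functions.}
\label{tab:errors}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{cccc}
\hline
Loss function & $\Ecal(L,0)$ & $\Ecal(L,0)$ for $K=10$ & $\Ecal(L,\eta)$, $\eta>0$\\ \hline\hline
MSE ($K\ge3$) & $1$ & $1$ & $1$\\
MAE & $1-1/K$ & $0.900$ & $1-1/K$\\
CE & $0$ & $0$ & $1$\\
$q$-cross entropy ($0<q<1$) & $1-K^{q-1}$ & $0.499$ ($q=0.7$) & $1$\\
Fisher--Rao & $\frac4{\pi^2}\big(\arccos\frac1{\sqrt K}\big)^2$ & $0.632$ & $1$\\
Hellinger & $1-1/\sqrt K$ & $0.684$ & $1$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion and Perspectives}\label{sec:conclusion}

For linear classifiers trained by gradient flow from the origin, the conflict between robustness and trainability affects every admissible loss, and its size is given exactly by~\eqref{eq:Estar}. A loss that is not monotone at the true noise rate can be made to misclassify almost every example. A loss that is monotone at two rates can be distracted for ever by a weakly informative feature. With two classes a useful compromise remains, and the loss~\eqref{eq:optimal-loss} approaches the best one. With three or more, no loss guarantees an error below one half at two different rates.

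Some questions remain. Our general lower bound follows a flow that preserves the symmetry between classes. Proposition~\ref{prop:noisy} shows that, under noise, a small random initialisation does not rescue the losses it covers, but we have not determined whether random initialisation or gradient noise changes the value~\eqref{eq:Estar}. The margin in Proposition~\ref{prop:nonmonotone} depends on the loss, so the theorem does not cover non-monotone losses tuned to a known margin. Finally, the hard distributions exploit features of very different scales. The natural gradient~\cite{amari1998} is insensitive to a linear rescaling of the features, and it would be interesting to know whether using the Fisher metric in the optimiser can achieve what no choice of loss does.

\end{document}
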